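\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The exact price of adaptation for order 1 Sobol indices\\ in stochastic models with bounded outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sobol index of order 1 is the share of the variance of an output that one input explains. We study its estimation from $n$ independent runs of a stochastic model, when the output $Y$ lies in $[0,1]$ and the input has a known continuous distribution. The risk is the mean square error multiplied by $\Var(Y)^2$. Regularity is imposed only on the conditional mean, written in the quantile scale. Castellan, Cousien and Tran considered Besov classes with integrability index $p=2$ in this setting, and raised the case of other Besov classes. For $0<p\le 2$ and smoothness $\alpha$ with $s=\alpha p<1/2$, we show that the minimax risk has order $n^{-4s/(1+2s)}$. An estimator that keeps the parametric rate when the output is an independent coin toss must lose a logarithmic factor, and we compute the best risk of such estimators with its exact asymptotic constant. One estimator attains this constant without knowing the regularity or the noise level, and it has the parametric rate when $s\ge1/2$. The result extends to concave moduli of continuity with indices in $(0,1/2)$. For $p>2$, we show that the constant is strictly smaller than for $p=2$, without determining it.
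\end{abstract}

\section{Introduction}

Many simulation models, notably in Epidemiology, return a different answer each time they are run with the same parameters. Such a model can be written $Y=f(X,\varepsilon)$, where $X=(X_1,\dots,X_d)$ collects the uncertain inputs and $\varepsilon$ is an internal source of randomness. The influence of the input $X_\ell$ is commonly summarized by its Sobol index of order 1 \cite{sobol},
\begin{equation}\label{eq:S}
S=\frac{\Var(\E[Y\mid X_\ell])}{\Var(Y)} .
\end{equation}
We observe $n$ independent copies of $(X,Y)$. Throughout, the distribution function $G_\ell$ of $X_\ell$ is continuous and known, and $Y$ takes its values in $[0,1]$. Any other known range reduces to this one, because $S$ is invariant under affine maps of $Y$.

Castellan, Cousien and Tran \cite{cct} estimate $S$ by thresholding blocks of warped wavelet coefficients. Their regularity assumption concerns only the function $h(u)=\E[Y\mid G_\ell(X_\ell)=u]$. For $h$ in a ball of the Besov space $\mathcal B(\alpha,2,\infty)$, their Corollary 2.6 announces an adaptive mean square error (MSE) of order $n^{-8\alpha/(4\alpha+1)}+n^{-1}$, with an elbow at $\alpha=1/4$. They suggest an extension to other Besov spaces, and they point out that the constant in their penalty is difficult to compute. We ask here what the best adaptive bound is below the elbow, constant included.

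For Sobol indices, the literature deals mainly with the parametric regime, using projection or rank estimators \cite{dvg,ggkl,kr}. Slower regimes have been studied for quadratic functionals in general. The elbow goes back to Bickel and Ritov \cite{br}. Efromovich and Low \cite{el} proved that adaptation costs a logarithmic factor below it, and adaptive estimators are given in \cite{lm,gn}. In regression with a random design, Liu et al.\ \cite{liu} obtain matching adaptive rates on H\"older classes. Rates for the related problem of the residual variance are in \cite{shen,al}. These results do not give constants below the elbow.

The two closest contributions concern the Gaussian sequence model. Klemel\"a \cite{klemela} studies adaptive constants on $\ell_p$ bodies with $p>2$; his bounds coincide for $p=4$ and are close for a wide range of $p$. Cai and Low \cite{cl05,cl06} find the minimax and adaptive rates for $p<2$, where quadratic estimators are no longer optimal. To our knowledge, no exact adaptive constant below the elbow was available for $p\le2$, nor in regression with a random design.

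Our main result reads as follows for Besov balls. Let $0<p\le2$, $s=\alpha p<1/2$ and $0<\tau\le1/16$, and consider the models such that
\[
\int_0^{1-t}|h(u+t)-h(u)|^p\,du\le L t^{s}\quad(0<t<1),\qquad \E\big[\Var(Y\mid X_\ell)^2\big]\le\tau .
\]
Among the estimators that have the parametric rate when $Y$ is an independent coin toss, the smallest possible maximum of $\Var(Y)^2\,\E(\widehat S-S)^2$ is asymptotically equivalent to
\begin{equation}\label{eq:main}
\Big(\frac L2\Big)^{\frac2{1+2s}}\Big(\frac{(1+s)(1-2s)}{s^2}\cdot\frac{\tau\log n}{n^2}\Big)^{\frac{2s}{1+2s}} .
\end{equation}
For given $s$ and $L$, this quantity does not depend on $p$. Bounded functions satisfy $|h(u+t)-h(u)|^2\le|h(u+t)-h(u)|^p$, and we show that this crude inequality loses nothing, even in the constant.

In Section \ref{sec:est}, we construct one estimator that achieves \eqref{eq:main} for all $(\alpha,p,L,\tau)$, and its analogue for more general concave moduli. In Section \ref{sec:low}, we give the matching lower bound. It is local, and its least favourable models have binary outputs when the reference model does. We then compare the result with \cite{cct} and \cite{cl05,cl06}. The proofs are gathered in Section \ref{sec:proofs}.

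The letters $C$ and $c$ stand for positive constants that do not depend on $n$ and may change between occurrences.

\section{An adaptive estimator of the Sobol indices of order 1}\label{sec:est}

\subsection{Definitions}

The variable $U=G_\ell(X_\ell)$ is uniform on $[0,1]$. We call \emph{model} the law $P$ of $(U,Y)$, always with $\sigma^2=\Var(Y)>0$, and we set
\[
h(u)=\E[Y\mid U=u],\qquad v(u)=\Var(Y\mid U=u),\qquad \tau(P)=\int_0^1v^2\le\frac1{16}.
\]
Thus $\sigma^2S=\int h^2-(\E Y)^2$. The risk of an estimator $\widetilde S$ is
\[
\cR_n(\widetilde S,P)=\sigma^4\,\E\big[(\widetilde S-S)^2\big].
\]
The weight $\sigma^4$ spares us from bounding the variance from below. With the convention $|z|^0=\ind_{z\neq0}$, we define for $p\ge0$
\[
\Omega_p(h,t)=\int_0^{1-t}|h(u+t)-h(u)|^p\,du .
\]

\begin{definition}\label{def:class}
A \emph{modulus} is a concave function $\omega$ on $[0,1]$, positive except for $\omega(0)=0$, such that $t^{-s_1}\omega(t)$ is non-decreasing and $t^{-s_2}\omega(t)$ is non-increasing for some $0<s_1\le s_2<1/2$. For $0\le p\le2$ and $\tau>0$, the class $\cP_p(\omega,\tau)$ consists of the models with $\tau(P)\le\tau$ and $\Omega_p(h,t)\le\omega(t)$ for all $t\in(0,1)$.
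\end{definition}

The ball of radius $R$ for the semi-norm of $\mathcal B(\alpha,p,\infty)$ corresponds to $\omega(t)=R^pt^{\alpha p}$. When $p=0$, the condition bounds the measure of the set where a shift by $t$ changes the value of $h$. No regularity is asked of $v$. Since $0\le h\le 1$, we have $\cP_p(\omega,\tau)\subset\cP_2(\omega,\tau)$.

All our bounds are expressed through the increasing function $\Theta=\Theta_\omega$ defined by
\begin{equation}\label{eq:Theta}
\int_0^1\Big(\Theta(y)-\frac{\omega(t)}2\Big)_+^2dt=y,\qquad y>0 .
\end{equation}
For $n$ large enough, we put
\begin{equation}\label{eq:thetan}
x_n=\log\big(n\,\Theta(n^{-2})^2\big),\qquad \theta_n(\omega,\tau)=\Theta\Big(\frac{2\tau x_n}{n^2}\Big).
\end{equation}
If $\omega(t)=Lt^s$ and $y$ is small, a direct integration gives
\[
\Theta(y)=\Big(\frac L2\Big)^{\frac1{1+2s}}\Big(\frac{(1+s)(1+2s)}{2s^2}\,y\Big)^{\frac s{1+2s}},\qquad x_n=\frac{1-2s}{1+2s}\log n+O(1).
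\]
In that case $\theta_n(\omega,\tau)^2$ is equivalent to \eqref{eq:main}.

We now build the estimator. Let $g=\lceil\sqrt{\log n}\,\rceil$, $k=g^2$, $n_0=\lfloor n/k\rfloor$ and $N=n-n_0$; we assume $n\ge4$. The last $n_0$ observations provide a rough pilot $\tilde h$. On each of the $k$ intervals $I$ of the regular partition of $[0,1]$, its value is
\[
\min\Big(1,\frac k{n_0}\sum_{i>N}Y_i\ind_{U_i\in I}\Big).
\]
For $i\le N$, we form the residuals $Z_i=Y_i-\tilde h(U_i)\in[-1,1]$. Differences $U_i-U_j$ are taken modulo 1, in $[-1/2,1/2)$. To an even kernel $\phi$ with values in $[0,1]$ we attach
\[
\xi_i=Z_i\sum_{j<i}\phi(U_i-U_j)Z_j,\qquad \Pi_\phi=\binom N2\int\phi,\qquad T_\phi=\frac1{\Pi_\phi}\sum_{i\le N}\xi_i,\qquad Q_\phi=\sum_{i\le N}\xi_i^2 .
\]
Let $\mathcal K$ be the set of pairs $(b,\phi)$ of the following form. The bandwidth $b$ is a power of 2 in $[k^7/n^2,1/n]$. The kernel $\phi$ vanishes for $|t|\ge b$ and equals $a_i$ for $ib/g\le|t|<(i+1)b/g$, where $1=a_0\ge a_1\ge\dots\ge a_{g-1}\ge0$ are multiples of $1/g$. There are at most $4^g$ kernels for each $b$. Finally, let $\phi_0=\ind_{[-1/n,1/n]}$.

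\begin{definition}\label{def:est}
For $(b,\phi)\in\mathcal K$, let $x(b)=\log(1/(nb))+2g$ and
\begin{equation}\label{eq:pen}
\pen(b,\phi)=\frac k{\sqrt n}+\min_{\lambda}\frac1{\Pi_\phi}\Big(\frac{k+1}{2k}\,\lambda Q_\phi+\frac{x(b)}\lambda\Big),
\end{equation}
where $\lambda$ ranges over $\{\mu/(n\sqrt b):\ \mu=1,\dots,k\}$. Let $\widehat W$ be the projection on $[0,1]$ of
\[
\max\Big(T_{\phi_0},\ \max_{(b,\phi)\in\mathcal K}\big(T_\phi-\pen(b,\phi)\big)\Big),
\]
and let
\[
\widehat V=\int_0^1\tilde h^2+\frac2N\sum_{i\le N}Z_i\tilde h(U_i)+\widehat W .
\]
The estimator $\widehat S$ is the projection on $[0,1]$ of $(\widehat V-\bar Y^2)/\widehat\sigma^2$, where $\bar Y$ and $\widehat\sigma^2$ are the empirical mean and variance of the outputs. We set $\widehat S=0$ if $\widehat\sigma=0$.
\end{definition}

The idea is that two runs with very close inputs are almost replications. Each $T_\phi$ estimates $\int(h-\tilde h)^2$, with a bias that is never positive because $\phi\ge0$. It is therefore safe to take the largest penalized value, as in Laurent and Massart \cite{lm} and in \cite{cct}. Here the maximum is taken over the shape of the kernel as well as over its width. The penalty is self-normalized through $Q_\phi$, so that no constant is left to calibrate.

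\subsection{Statistical properties}

\begin{theorem}\label{th:up}
The estimator of Definition \ref{def:est} has the following properties, where $C$ is an absolute constant.
\begin{itemize}
\item[(i)] For every model, $\sigma^4\,\E\big[(\widehat S-S)_+^2\big]\le C/n$.
\item[(ii)] If $\Omega_2(h,t)\le L\sqrt t$ for all $t$, then $\cR_n(\widehat S,P)\le C(1+L^2)/n$.
\item[(iii)] For every modulus $\omega$ and every $\tau>0$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP_2(\omega,\tau)}\frac{\cR_n(\widehat S,P)}{\theta_n(\omega,\tau)^2}\le1 .
\]
\end{itemize}
\end{theorem}

Point (ii) covers the bounds $\Omega_p(h,t)\le Lt^{\alpha p}$ with $p\le2$ and $\alpha p\ge1/2$. Point (iii) covers all the classes $\cP_p(\omega,\tau)$ with $p\le2$.

The class $\cP_2(\omega,\tau)$ can also be reduced in the other direction, by controlling the increments in $L^p$ with $p>2$. This reduction does improve the constant.

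\begin{prop}\label{prop:p}
Let $\omega$ be a modulus, $\tau>0$ and $2<p<\infty$. If the supremum in Theorem \ref{th:up}(iii) is restricted to the models with $\Omega_p(h,t)^{2/p}\le\omega(t)$ for all $t$, then the upper limit is strictly smaller than 1.
\end{prop}

\section{Lower bounds}\label{sec:low}

In this section, estimators may use all the inputs and may be randomized. A model is then realized by a function $f$ of $(X_\ell,\varepsilon)$ alone. The other inputs leave the likelihood ratios unchanged, and we omit them.

\subsection{A local lower bound and the exact constant}

We say that $P_0$ is a \emph{step model} if $[0,1]$ splits into finitely many intervals on each of which the conditional law of $Y$ given $U=u$ does not depend on $u$. Quantities attached to $P_0$ carry the index 0. When $\tau_0=\tau(P_0)>0$, we let
\[
\delta_0=\min_{u:\,v_0(u)>0}\ \frac{v_0(u)}{h_0(u)(1-h_0(u))}\in(0,1].
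\]
For binary outputs, that is $Y\in\{0,1\}$, we have $\delta_0=1$. A sequence of estimators $\widetilde S_n$ is called \emph{parametric at $P_0$} if $\cR_n(\widetilde S_n,P_0)\le n^{-1+o(1)}$. By Theorem \ref{th:up}(ii), $\widehat S$ is parametric at every step model.

\begin{theorem}\label{th:low}
Let $0\le p\le2$ and let $\omega$ be a modulus. Let $P_0$ be a step model with $\tau_0>0$ and $\Omega_p(h_0,\cdot)\le c_0\,\omega$ for some $c_0<1$. For $a>0$, let $\mathcal V_a$ be the set of models with $\Omega_p(h,\cdot)\le\omega$ whose conditional laws agree with those of $P_0$ outside a set of $u$ of measure at most $a$. If $\widetilde S_n$ is parametric at $P_0$, then for every $a>0$,
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal V_a}\frac{\cR_n(\widetilde S_n,P)}{\theta_n(\delta_0^{2-p}\omega,\tau_0)^2}\ge1 .
\]
If $P_0$ has binary outputs, the supremum can be restricted to models with binary outputs and $\tau(P)\le\tau_0$.
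\end{theorem}

We have $\mathcal V_a\subset\cP_2(\omega,\tau_0+a)$, and $\theta_n(\omega,c\tau)\le\sqrt c\,\theta_n(\omega,\tau)$ for $c\ge1$ by \eqref{eq:scale} below. Letting $a\to0$, Theorems \ref{th:up} and \ref{th:low} therefore give the exact local constant at $P_0$ whenever $p=2$ or the outputs of $P_0$ are binary. In particular, for $p=2$ the noise matters only through $\int v_0^2$, and nothing can be gained by weighting the runs according to their conditional variance.

For $0<\tau\le1/16$, let $P_\tau$ be the model in which $Y$ is a Bernoulli variable of variance $\sqrt\tau$ and mean at most $1/2$, independent of the inputs.

\begin{corollary}\label{cor:main}
Let $0\le p\le2$, $0<\tau\le1/16$, and let $\omega$ be a modulus.
\begin{itemize}
\item[(i)] Every sequence $\widetilde S_n$ that is parametric at $P_\tau$ satisfies
\[
\sup_{P\in\cP_p(\omega,\tau)}\cR_n(\widetilde S_n,P)\ge(1+o(1))\,\theta_n(\omega,\tau)^2,
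\]
and equality holds for $\widehat S$.
\item[(ii)] Without any constraint on the estimator,
\[
\inf_{\widetilde S}\ \sup_{P\in\cP_p(\omega,\tau)}\cR_n(\widetilde S,P)\asymp\Theta(n^{-2})^2 .
\]
For $\omega(t)=Lt^s$, this is the rate $n^{-4s/(1+2s)}$.
\end{itemize}
\end{corollary}

\subsection{Examples and comparison with earlier bounds}

\paragraph{A numerical value.} For $\omega(t)=Lt^{1/4}$, the optimal adaptive risk is equivalent to
\[
(L/2)^{4/3}\,\big(10\,\tau\log n/n^2\big)^{1/3}.
\]
This is the answer for $(\alpha,p)=(1/8,2)$, for $(\alpha,p)=(1/4,1)$, and for $p=0$.

\paragraph{The Gaussian sequence model.} For $p<2$, $\alpha p<1/2$ and $\alpha>1/p-1/2$, Cai and Low \cite{cl05} obtain the MSE exponent $2-p/(2\alpha p+p-1)$ on Besov balls, which are not bounded in supremum norm. With bounded outputs the exponent is $2-2/(1+2\alpha p)$. It is strictly larger, it needs no lower bound on $\alpha$, and it is attained with a single quadratic statistic $T_\phi$. For $(\alpha,p)=(1/4,3/2)$, the two exponents are $4/5$ and $6/7$.

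\paragraph{The warped wavelet bound.} Read uniformly over balls, Corollary 2.6 of \cite{cct} gives one estimator with MSE $O(1/n)$ for $\alpha\ge1/4$ and $O(n^{-8\alpha/(4\alpha+1)})$ for $\alpha<1/4$. Corollary \ref{cor:main}(i) shows that no estimator has both properties: a factor $(\log n)^{4\alpha/(4\alpha+1)}$ is missing, as one would expect from \cite{el,liu}. The proof in \cite{cct} selects the resolution $2\log_2n/(4\alpha+1)$, whereas the estimator stops at the resolution $\log_2\sqrt n$. The semi-norm displayed in \cite{cct} is a sum over scales rather than a supremum. The logarithm is needed for that semi-norm too, as we check in Section \ref{sec:lowproof}.

\section{Conclusion}

For bounded outputs and $p\le2$, the best adaptive accuracy below the elbow is given by \eqref{eq:Theta} and \eqref{eq:thetan}. Concavity explains why the answer is explicit. The function $(\theta-\omega(|t|)/2)_+$ is the optimal kernel for the upper bound. By P\'olya's criterion \cite{polya}, it is also proportional to the covariance of a two-valued stationary process, which provides the lower bound for all $p\le2$ at once.

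The results are asymptotic and concern independent runs; designs that replicate $X_\ell$ escape the lower bound. We have not determined the non-adaptive constant, the constant for $p>2$, or the local constant for $p<2$ around non-binary models. Indices of higher order would need a new construction, since P\'olya's criterion in the form used here is one-dimensional.

\section{Proofs}\label{sec:proofs}

\subsection{The critical bandwidth}

Since $(\sqrt c\,\theta-\omega/2)_+\ge\sqrt c\,(\theta-\omega/2)_+$ for $c\ge1$, we have
\begin{equation}\label{eq:scale}
\Theta(y)\le\Theta(cy)\le\sqrt c\,\Theta(y)\qquad(c\ge1).
\end{equation}
For small $y$, let $\theta^*=\Theta(y)$, define $b^*$ by $\omega(b^*)=2\theta^*$, and put
\[
\phi^*(t)=\Big(1-\frac{\omega(|t|)}{\omega(b^*)}\Big)\ind_{|t|\le b^*}.
\]
For a power modulus, $\phi^*$ is the optimal recovery kernel known from pointwise and supremum norm estimation \cite{donoho,ls}.

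\begin{lemma}\label{lem:scales}
Let $n^{-2}\le y\le Cn^{-2}\log n$. For large $n$, we have $\phi^*(t)\ge1-|t/b^*|^{s_1}$ and
\begin{equation}\label{eq:norm}
\theta^{*2}\int\phi^{*2}=2y,\qquad c_1b^*\le\int\phi^{*2}\le\int\phi^*\le2b^*,
\end{equation}
where $c_1>0$ depends only on $s_1$. For some $c>0$,
\[
n^{-2+c}\le b^*\le n^{-1-c},\qquad b^*\le n^{-c}\theta^*,\qquad n^{-1+c}\le\theta^{*2}\le n^{-c}.
\]
Moreover $x_n\asymp\log n$, and both $\log(n\theta^{*2})$ and $\log(1/(nb^*))$ equal $x_n+O(\log\log n)$.
\end{lemma}

\begin{proof}
The lower bound on $\phi^*$ holds because $t^{-s_1}\omega(t)$ is non-decreasing. Together with \eqref{eq:Theta}, it gives \eqref{eq:norm}. Hence $\theta^{*2}b^*\asymp y$. Since $\omega(1)t^{s_2}\le\omega(t)\le\omega(1)t^{s_1}$, we get
\[
c\,y^{1/(1+2s_1)}\le b^*\le C\,y^{1/(1+2s_2)}.
\]
The polynomial bounds follow, as $s_1>0$ and $s_2<1/2$. The last assertions follow from \eqref{eq:scale} and from $n\theta^{*2}\asymp n^2y/(nb^*)$.
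\end{proof}

In particular, the lemma applies to $y=2\tau x_n/n^2$.

\subsection{Proof of Theorem \ref{th:up}}

We write $r=h-\tilde h$ and $W=\int r^2\in[0,1]$, and we extend $r$ periodically. We denote by $\E'$ and $\Var'$ the expectation and variance given the pilot, and by $\|\cdot\|$ the norm of $L^2(\P)$. We may assume that $n$ exceeds an absolute constant, because the risk is at most 1.

\medskip\noindent\textbf{Step 1: Reduction to $\widehat W$.}

\smallskip\noindent
Let $H=\sigma^2S\in[0,\sigma^2]$ and $\widehat H=\widehat V-\bar Y^2$. Then $\widehat\sigma^2\widehat S$ is the projection of $\widehat H$ on $[0,\widehat\sigma^2]$, and
\[
\sigma^2(\widehat S-S)=(\widehat\sigma^2\widehat S-H)+\widehat S(\sigma^2-\widehat\sigma^2).
\]
For either sign, this gives $\sigma^2(\widehat S-S)_\pm\le(\widehat H-H)_\pm+2|\widehat\sigma^2-\sigma^2|$. Now $\int h^2=\int\tilde h^2+2\int\tilde hr+W$. The statistics $\bar Y^2$, $\widehat\sigma^2$ and $\frac2N\sum Z_i\tilde h(U_i)$ estimate $(\E Y)^2$, $\sigma^2$ and $2\int\tilde hr$ with MSE at most $C/n$. Therefore
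\begin{equation}\label{eq:red}
\sigma^2\|(\widehat S-S)_\pm\|\le\|(\widehat W-W)_\pm\|+C/\sqrt n .
\end{equation}

\medskip\noindent\textbf{Step 2: Bias and variance for one kernel.}

\smallskip\noindent
Let $\phi$ be supported in $[-b,b]$. We have $\E'T_\phi=W-\beta_\phi$, where
\[
\beta_\phi=\frac1{2\int\phi}\int\phi(t)\int_0^1\big(r(u+t)-r(u)\big)^2du\,dt\ge0 .
\]
For $t>0$, the increments of $r$ and $h$ agree unless $[u,u+t]$ contains a multiple of $1/k$. This happens for a set of $u$ of measure at most $kt$, and $|r|\le1$. Hence
\begin{equation}\label{eq:bias}
\beta_\phi\le\frac1{\int\phi}\int_0^b\phi(t)\,\Omega_2(h,t)\,dt+2kb .
\end{equation}
The statistic $T_\phi$ is a U-statistic. Its first projection is bounded by 1 and its kernel has second moment at most $1/\int\phi$. Hoeffding's variance formula gives
\begin{equation}\label{eq:var}
\Var'(T_\phi)\le\frac4N+\frac1{\Pi_\phi}.
\end{equation}

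\medskip\noindent\textbf{Step 3: Overestimation, and proof of (i) and (ii).}

\smallskip\noindent
Let $\mathcal E_i$ be the event that every arc of length $2/n$ of the circle contains at most $k$ of the points $U_1,\dots,U_i$, and let $\mathcal E=\mathcal E_N$. Each such arc lies in one of $n$ fixed arcs of length $3/n$. Since $k\ge\log n$, we obtain $\P(\mathcal E^c)\le n3^k/k!\le C/n$.

Fix $(b,\phi)\in\mathcal K$ and a value $\lambda$ of the grid. Let $\xi_i'=\xi_i\ind_{\mathcal E_{i-1}}$. Then $|\xi_i'|\le k$, so that $|\lambda\xi_i'|\le k^2/(n\sqrt b)\le1/(2k)$. For $|z|\le1/(2k)$,
\[
\log(1+z)\ge z-\frac{z^2}{2(1-|z|)}\ge z-\frac{k+1}{2k}z^2 .
\]
Let $\mathcal F_i$ be generated by the pilot and the first $i$ observations. Following a standard device for self-normalized sums (see e.g.\ \cite{dkl}), we set
\[
M=\exp\sum_{i\le N}\Big(\lambda\xi_i'-\frac{k+1}{2k}\lambda^2\xi_i'^2-\lambda\,\E[\xi_i'\mid\mathcal F_{i-1}]\Big).
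\]
By the previous inequality and $1+z\le e^z$, each factor has conditional expectation at most 1. Thus $\E'M\le1$, and Markov's inequality yields $\E'(\log M-x)_+^2\le2e^{-x}$.

On $\mathcal E$, we have $\xi_i'=\xi_i$ for all $i$, and $\sum_i\E[\xi_i'\mid\mathcal F_{i-1}]=\Pi_\phi D_\phi$ with
\[
D_\phi=\frac1{\Pi_\phi}\sum_{j\le N}(N-j)\,Z_j\,(\phi*r)(U_j).
\]
Given the pilot, $D_\phi$ is a sum of $N$ independent terms bounded by $2/N$, and $\E'D_\phi=\E'T_\phi\le W$. On $\mathcal E$, it follows that
\[
T_\phi-\pen(b,\phi)-W\le\max_\lambda\frac{(\log M-x(b))_+}{\lambda\Pi_\phi}+\Big(D_\phi-\E'D_\phi-\frac k{\sqrt n}\Big)_+ .
\]
Since $\int\phi\ge2b/g$, we have $\lambda\Pi_\phi\ge cn\sqrt b/g$. For each $\lambda$, the first term thus has second moment at most
\[
Cg^2e^{-x(b)}/(n^2b)=Cg^2e^{-2g}/n .
\]
There are at most $Ck^24^g$ triples $(b,\phi,\lambda)$, and $4<e^2$, so the sum of these moments is at most $C/n$. By Hoeffding's inequality, the second term has second moment at most $Ce^{-ck^2}/n$, and the sum over $\mathcal K$ is again at most $C/n$. Finally, $\E'(T_{\phi_0}-W)_+^2\le C/n$ by Step 2, and $|\widehat W-W|\le1$ on $\mathcal E^c$. We conclude that
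\[
\|(\widehat W-W)_+\|^2\le C/n ,
\]
which proves (i) by \eqref{eq:red}.

For (ii), we use $(W-\widehat W)_+\le|W-T_{\phi_0}|$. By \eqref{eq:bias} and \eqref{eq:var}, the norm of the right hand side is at most $(L+C)/\sqrt n$.

\medskip\noindent\textbf{Step 4: Underestimation, and proof of (iii).}

\smallskip\noindent
We take $y=2\tau x_n/n^2$ in Lemma \ref{lem:scales}, so that $\theta^*=\theta_n(\omega,\tau)$ and
\begin{equation}\label{eq:bal}
n^2\theta^{*2}\int\phi^{*2}=4\tau x_n .
\end{equation}
All the terms $o(\cdot)$ below are uniform over $\cP_2(\omega,\tau)$.

Let $b\in[b^*,2b^*)$ be a power of 2, and let $\phi$ be the step kernel with values $a_i=\lceil g\phi^*(ib/g)\rceil/g$. For large $n$, we have $(b,\phi)\in\mathcal K$ and $x(b)\sim x_n$. Moreover $\phi\ge\phi^*$ and $\int(\phi-\phi^*)\le4b/g=o(b)$. For any $\lambda$ of the grid,
\begin{equation}\label{eq:under}
(W-\widehat W)_+\le\beta_\phi+|T_\phi-\E'T_\phi|+\frac k{\sqrt n}+\frac1{\Pi_\phi}\Big(\frac{k+1}{2k}\lambda Q_\phi+\frac{x(b)}\lambda\Big).
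\end{equation}
By \eqref{eq:var} and \eqref{eq:bal}, the second and third terms have norm $o(\theta^*)$. On the support of $\phi^*$ we have $\omega=2\theta^*(1-\phi^*)$, and $\omega(b)\le4\theta^*$. Hence \eqref{eq:bias} gives
\begin{equation}\label{eq:bias2}
\beta_\phi\le\theta^*\Big(1-\frac{\int\phi^{*2}}{\int\phi^*}\Big)+o(\theta^*).
\end{equation}

It remains to bound $Q_\phi$. We have $Q_\phi\le Q'+Q''$, where $Q'=\sum_{j<i}\phi^2(U_i-U_j)Z_i^2Z_j^2$, and where $Q''$ counts the triples $(i,j,j')$ of distinct indices such that $U_j$ and $U_{j'}$ are within distance $b$ of $U_i$.

Since $\E'[Z_i^2\mid U_i]=(v+r^2)(U_i)$, the Cauchy--Schwarz inequality gives
\[
\E'Q'\le\binom N2\int\phi^2\int(v+r^2)^2\le\binom N2(\tau+2W)\int\phi^2 .
\]
The usual bias-variance decomposition of the pilot shows that
\[
\E W^2\le\E W\le k\int_0^{1/k}\Omega_2(h,t)\,dt+\frac k{n_0}\le\omega(1/k)+\frac k{n_0}=o(1).
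\]
Applying \eqref{eq:var} to $\phi^2$ and to the $Z_i^2$, we also get $\Var'(Q')=o(n^4b^2)$.

For $Q''$, the pairs of disjoint triples contribute at most $C(n^3b^2)^2$ to the second moment. Two overlapping triples involve $j\in\{3,4,5\}$ points, all within distance $4b$ of one of them. They contribute at most $C\sum_{j=3}^5n^jb^{j-1}\le Cn^3b^2$. As $nb\to0$, we obtain $\|Q''\|=o(n^2b)$. Altogether,
\[
\|Q_\phi\|\le(1+o(1))\,\frac{n^2\tau}2\int\phi^{*2}.
\]

By \eqref{eq:bal}, $n\sqrt b\,\theta^*/\tau\asymp\sqrt{\log n}$. The grid therefore contains a value $\lambda\sim\theta^*/\tau$. With this value and \eqref{eq:bal}, the last term of \eqref{eq:under} has norm at most
\[
\frac{2+o(1)}{n^2\int\phi^*}\Big(\frac{n^2\theta^*}4\int\phi^{*2}+\frac{\tau x_n}{\theta^*}\Big)=(1+o(1))\,\theta^*\,\frac{\int\phi^{*2}}{\int\phi^*}.
\]
Adding \eqref{eq:bias2}, we find $\|(W-\widehat W)_+\|\le(1+o(1))\theta^*$. Since $1/n=o(\theta^{*2})$, point (iii) follows from \eqref{eq:red} and (i). \qed

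\subsection{Proof of Proposition \ref{prop:p}}

We claim that there are $\eta,t_0>0$ such that, for every $h$ in the restricted class and every $t\le t_0$,
\begin{equation}\label{eq:dich}
\Omega_2(h,t)\le(1-\eta)\,\omega(t)\quad\text{or}\quad\Omega_2(h,2t)\le(1-\eta)\,\omega(2t).
\end{equation}
Otherwise, there are functions $h_j$ and lags $t_j\to0$ for which both ratios $\Omega_2/\omega$ tend to 1. Let $\Delta_j$ and $\Delta_j'$ be the increments of $h_j$ over $[U,U+t_j]$ and $[U+t_j,U+2t_j]$, divided by $\sqrt{\omega(t_j)}$. Let $\Delta_j''$ be the increment over $[U,U+2t_j]$, divided by $\sqrt{\omega(2t_j)}$. An increment is set to 0 when its interval leaves $[0,1]$.

We have $\E|\Delta_j|^p\le1$ and $\E\Delta_j^2\to1$. The function $|z|^p-1-\frac p2(z^2-1)$ is non-negative, tends to infinity with $|z|$ and vanishes only for $|z|=1$. Its expectation at $\Delta_j$ tends to 0, so $|\Delta_j|\to1$ in probability. By translation the same holds for $\Delta_j'$, and by the same argument for $\Delta_j''$. With probability tending to 1,
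\[
|\Delta_j+\Delta_j'|=\sqrt{\omega(2t_j)/\omega(t_j)}\ |\Delta_j''| .
\]
The left hand side approaches the set $\{0,2\}$, while the right hand side approaches $[1,\sqrt2]$ by concavity. This contradiction proves \eqref{eq:dich}.

On $[b^*/8,b^*/2]$, we have $\phi\ge1-2^{-s_1}$ and $\omega\ge\theta^*/4$. Integrating \eqref{eq:dich} over $t\in[b^*/8,b^*/4]$ gives $\int_0^b\phi\,(\omega-\Omega_2)\ge c\theta^*b^*$. The bound \eqref{eq:bias2} is thus lowered by $c\theta^*$, and the rest of Step 4 is unchanged. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{sec:lowproof}

We compare $P_0$ with a mixture of product measures, in the tradition of \cite{bm,rob}, and we conclude with a constrained risk argument as in \cite{bl,el}. The mixture is chosen so that the covariance of $h$ is a discretized multiple of $\phi^*$.

Fix $\eta\in(0,1/4)$ and $y$ as in Lemma \ref{lem:scales}. We apply that lemma to the modulus $\delta_0^{2-p}\omega$, we write $b=b^*$, and we put $\theta=(1-\eta)\theta^*$. Thus
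\begin{equation}\label{eq:th}
2\theta=(1-\eta)\,\delta_0^{2-p}\,\omega(b)\le\omega(b).
\end{equation}
We choose integers $A,B,m$, independent of $n$, such that
\[
A^{-s_1}\le(1-c_0)\tau_0,\qquad B\ge\frac{4A}{\eta\tau_0},\qquad m\ge\frac2{\eta c_1}.
\]

\medskip\noindent\textbf{Step 1: Construction of a random model.}

\smallskip\noindent
Let $\kappa(j)=\phi^*(jb/m)$. This sequence is convex on $j\ge0$, with $\kappa(0)=1$ and $\kappa(j)=0$ for $j\ge m$. Summing by parts twice gives the discrete form of P\'olya's representation:
\[
\kappa(j)=\sum_{i=1}^m\pi_i\Big(1-\frac{|j|}i\Big)_+,\qquad\pi_i=i\big(\kappa(i-1)-2\kappa(i)+\kappa(i+1)\big)\ge0,\qquad\sum_i\pi_i=1 .
\]
Draw $i$ with probability $\pi_i$. Cut $\mathbb Z$ into runs of $i$ consecutive integers, with a uniformly random offset, and give the runs independent Bernoulli values of mean $\bar h$. The resulting sequence $(\zeta_j)$ satisfies
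\begin{equation}\label{eq:zeta}
\mathrm{Cov}(\zeta_l,\zeta_{l+j})=\bar h(1-\bar h)\kappa(j),\qquad\P(\zeta_l\ne\zeta_{l+j})=2\bar h(1-\bar h)(1-\kappa(j)).
\end{equation}

Let $J$ be the number of intervals of the step model. In each interval where $v_0>0$, we place as many disjoint blocks of length $w=Bb$ as possible. On a block $I$, let $\nu_I$ be the conditional law of $Y$ under $P_0$. Let $h_I$ and $v_I$ be its mean and variance, and let $\delta_I=v_I/(h_I(1-h_I))\in[\delta_0,1]$. The sum $\sum_Iwv_I^2$ is at most $\tau_0$ and tends to $\tau_0$.

Independently of the others, the block $I$ is declared \emph{active} with probability
\[
\rho_I=\theta\,h_I(1-h_I)/\tau_0 .
\]
An active block is cut into $Bm$ cells of length $b/m$. These cells receive consecutive terms of an independent copy of $(\zeta_j)$ with $\bar h=h_I$, which defines a function $\zeta(u)$ on $I$. There, we replace $\nu_I$ by the law whose density at $z\in[0,1]$ with respect to $\nu_I$ is
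\begin{equation}\label{eq:tilt}
1+\frac{(\zeta(u)-h_I)(z-h_I)}{h_I(1-h_I)}=
\begin{cases}z/h_I&\text{if }\zeta(u)=1,\\(1-z)/(1-h_I)&\text{if }\zeta(u)=0.\end{cases}
\end{equation}
Its mean is $h(u)=h_I+\delta_I(\zeta(u)-h_I)$, and its average over $\zeta$ is $\nu_I$. Outside the union $\mathcal A$ of the active blocks, nothing is changed. We call $P$ the random model so obtained. If $P_0$ has binary outputs, then so has $P$, and $v=0$ on $\mathcal A$, so that $\tau(P)\le\tau_0$.

We shall use the following remark several times. Consider a sum over blocks of independent terms, each bounded by $w$ and equal to 0 when the block is inactive. Its variance is at most
\begin{equation}\label{eq:conc}
\sum_I\rho_Iw^2\le\frac{w\theta}{4\tau_0}=o(\theta^2).
\end{equation}
In particular, $|\mathcal A|\le\theta/\tau_0$ with probability tending to 1.

\medskip\noindent\textbf{Step 2: The random model belongs to $\mathcal V_a$.}

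\smallskip\noindent
We work on the event $|\mathcal A|\le\theta/\tau_0$. For large $n$, it remains to bound $\Omega_p(h,t)$. If $t\ge Ab$, then $\omega(b)\le A^{-s_1}\omega(t)$, and by \eqref{eq:th},
\[
\Omega_p(h,t)\le\Omega_p(h_0,t)+2|\mathcal A|\le c_0\,\omega(t)+\omega(b)/\tau_0\le\omega(t).
\]

Now let $t\le Ab$. Let $F(t)$ be the contribution to $\Omega_p(h,t)$ of the $u$ such that $u$ and $u+t$ lie in the same active block. Any other $u$ with a non-zero increment is within distance $t$ to the left of an endpoint of an active block or of a jump of $h_0$. Hence
\[
\Omega_p(h,t)\le F(t)+2t\,\frac{|\mathcal A|}w+Jt .
\]
By concavity, $t\,\omega(b)\le Ab\,\omega(t)$. The last two terms are therefore at most
\[
\Big(\frac A{B\tau_0}+\frac{JAb}{\omega(b)}\Big)\omega(t)\le\Big(\frac\eta4+o(1)\Big)\omega(t).
\]
To bound $F$, we note that $\rho_I\delta_I^2h_I(1-h_I)=\theta v_I^2/\tau_0$ and that $\delta_I^p\le\delta_0^{p-2}\delta_I^2$. With \eqref{eq:zeta} and \eqref{eq:th}, this gives, for $1\le j\le Am$,
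\[
\E F(jb/m)\le\sum_I2w\rho_I\delta_I^ph_I(1-h_I)(1-\kappa(j))\le2\theta\delta_0^{p-2}(1-\kappa(j))\le(1-\eta)\,\omega(jb/m).
\]
Since $\omega(jb/m)\ge2\theta/m$, Chebyshev's inequality and \eqref{eq:conc} show that, with probability tending to 1, we have $F\le(1-\eta/2)\omega$ at all these $Am$ points. The function $F$ vanishes at 0 and is affine between consecutive multiples of $b/m$, while $\omega$ is concave. The inequality thus extends to the whole of $[0,Ab]$. We have proved that $P\in\mathcal V_a$ with probability tending to 1.

\medskip\noindent\textbf{Step 3: Separation of the indices.}

\smallskip\noindent
The remark \eqref{eq:conc} applies to each of
\[
\int(h-h_0)^2,\qquad\int h_0(h-h_0),\qquad\E_PY-\E_{P_0}Y,\qquad\E_PY^2-\E_{P_0}Y^2 .
\]
The first has mean $\sum_Iw\theta v_I^2/\tau_0\sim\theta$, and the other three are centered. Therefore $\sigma^2=\sigma_0^2+o_\P(\theta)$ and $\sigma^2S=\sigma_0^2S_0+\theta+o_\P(\theta)$. With probability tending to 1, we thus have
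\begin{equation}\label{eq:good}
P\in\mathcal V_a,\qquad\sigma^2\le2\sigma_0^2,\qquad\sigma^2(S-S_0)\ge(1-\eta)\theta .
\end{equation}

\medskip\noindent\textbf{Step 4: Moments of the likelihood ratio.}

\smallskip\noindent
Let $\bar\P$ be the law of the sample averaged over $P$, let $\P_0$ be its law under $P_0$, and let $\Lambda=d\bar\P/d\P_0$. We prove that, for each fixed $q\in(1,2]$ and large $n$,
\begin{equation}\label{eq:renyi}
\log\E_0\Lambda^q\le\frac{q(q-1)}2\,(1-\eta)\,\frac{n^2y}{\tau_0}.
\end{equation}
A second moment alone would not give the exact constant, which is why we allow $q$ to be close to 1.

By independence of the blocks, $\Lambda=\prod_I(1+\rho_I\Gamma_I)$. Here $1+\Gamma_I$ is the average over $\zeta$ of the product of the densities \eqref{eq:tilt}, taken over the $n_I$ observations that fall in $I$. Under $\P_0$ and given the counts $(n_I)$, the $\Gamma_I$ are independent and centered. We have $|\Gamma_I|\le C^{n_I}$, and $\Gamma_I=0$ if $n_I\le1$.

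If $n_I=2$, and if the two observations $Y',Y''$ fall in the cells numbered $l$ and $l'$, then
\[
\Gamma_I=\kappa(l-l')\,\frac{(Y'-h_I)(Y''-h_I)}{h_I(1-h_I)} .
\]
Since $\phi^*$ is non-increasing in $|t|$, and by the choice of $m$,
\[
\E_0[\Gamma_I^2\mid n_I=2]\le\frac{\delta_I^2}w\cdot\frac bm\sum_{j\in\mathbb Z}\kappa(j)^2\le\frac{\delta_I^2}w\Big(\int\phi^{*2}+\frac bm\Big)\le\frac{\delta_I^2}w\Big(1+\frac\eta2\Big)\int\phi^{*2}.
\]

For $z\ge-1$ and $1<q\le2$, we have
\[
(1+z)^q\le1+qz+\min\Big(z^2,\ \frac{q(q-1)}2z^2+|z|^3\Big).
\]
For $z\ge0$ this is Taylor's formula. For $z\le0$ it follows from the binomial series in $|z|$, whose coefficients of order at least 2 are non-negative and sum to $q-1$.

Let $f_I(j)=\E_0[(1+\rho_I\Gamma_I)^q\mid n_I=j]$. We use the second bound in the minimum when $j=2$ and the first one when $j\ge3$. As $\P_0(n_I=j)\le(nw)^j/j!$ and $nw\to0$, we obtain
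\[
\E_0f_I(n_I)\le1+\frac{(nw)^2\rho_I^2}2\Big[\frac{q(q-1)}2\,\frac{\delta_I^2}w\Big(1+\frac\eta2\Big)\int\phi^{*2}+O(\theta+nw)\Big].
\]
The first term in the bracket is bounded away from 0, and the second tends to 0.

Likelihood ratios form a martingale in the number of observations, so each $f_I$ is non-decreasing. Multinomial counts are negatively associated \cite{jdp}. In particular, the expectation of a product of non-negative non-decreasing functions of distinct counts is at most the product of their expectations. Hence $\E_0\Lambda^q\le\prod_I\E_0f_I(n_I)$. Since $\rho_I\delta_I=\theta v_I/\tau_0$, this yields
\[
\log\E_0\Lambda^q\le\frac{q(q-1)}2\Big(1+\frac\eta2+o(1)\Big)\frac{n^2\theta^2}{2\tau_0}\int\phi^{*2}.
\]
By \eqref{eq:norm}, $\theta^2\int\phi^{*2}=2(1-\eta)^2y$, and \eqref{eq:renyi} follows.

\medskip\noindent\textbf{Step 5: Conclusion.}

\smallskip\noindent
Let $\mathcal D=\{\sigma_0^2(\widetilde S_n-S_0)\ge\eta\theta\}$. When \eqref{eq:good} holds and $\mathcal D$ does not, we have $\sigma^2(S-\widetilde S_n)\ge(1-3\eta)\theta$. Averaging over $P$ gives
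\begin{equation}\label{eq:bayes}
\sup_{P\in\mathcal V_a}\cR_n(\widetilde S_n,P)\ge(1-3\eta)^2\theta^2\big(1-\bar\P(\mathcal D)-o(1)\big).
\end{equation}
The inequalities of H\"older and Markov give
\begin{equation}\label{eq:holder}
\bar\P(\mathcal D)\le(\E_0\Lambda^q)^{1/q}\Big(\frac{\cR_n(\widetilde S_n,P_0)}{\eta^2\theta^2}\Big)^{1-1/q}.
\end{equation}
We now take $y=2\tau_0x_n/n^2$, where $x_n$ is attached to the modulus $\delta_0^{2-p}\omega$. Then $\theta^*=\theta_n(\delta_0^{2-p}\omega,\tau_0)$. As $\widetilde S_n$ is parametric at $P_0$, Lemma \ref{lem:scales} bounds the ratio in \eqref{eq:holder} by $e^{-(1+o(1))x_n}$. With $q=1+\eta$, \eqref{eq:renyi} gives
\[
\bar\P(\mathcal D)\le\exp\Big(\eta x_n\Big[1-\eta-\frac1{1+\eta}+o(1)\Big]\Big)\longrightarrow0 .
\]
The lower limit in the theorem is thus at least $(1-3\eta)^2(1-\eta)^2$, and we let $\eta\to0$. \qed

\medskip
Let us check the remark made in Section \ref{sec:low} on the semi-norm of \cite{cct}. Take $P_0=P_\tau$, $p=2$, $\omega(t)=Lt^{2\alpha}$ and $\eta=1/5$. The function $h$ is constant outside $\mathcal A$ and has at most $2m|\mathcal A|/b$ jumps. On the event $|\mathcal A|\le\theta/\tau$, we therefore have $\Omega_2(h,t)\le CLb^{2\alpha}\min(1,t/b)$, with $C$ independent of $L$. Consequently
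\[
\sum_{j\ge0}2^{j\alpha}\sup_{t\le2^{-j}}\Omega_2(h,t)^{1/2}\le C\sqrt L .
\]
For small $L$, the models used above lie in any prescribed ball of this semi-norm.

\subsection{Proof of Corollary \ref{cor:main}}

The model $P_\tau$ is a binary step model with constant $h_0$ and $\tau_0=\tau$. Point (i) thus follows from Theorems \ref{th:up} and \ref{th:low}.

For the upper bound in (ii), we take $y=n^{-2}$ in Lemma \ref{lem:scales}, and we replace $\widehat W$ by $T_\phi$ with $\phi=\ind_{[-b^*,b^*]}$. By \eqref{eq:red}, \eqref{eq:bias} and \eqref{eq:var}, the risk is at most
\[
C\Big(\theta^{*2}+k^2b^{*2}+\frac1{n^2b^*}+\frac1n\Big)\le C\theta^{*2}.
\]

For the lower bound, we use the construction of Section \ref{sec:lowproof} with $P_0=P_\tau$, $y=n^{-2}$, $\eta=1/5$ and $q=2$. All the models satisfying \eqref{eq:good} then belong to $\cP_p(\omega,\tau)$, as does $P_0$, and $\E_0\Lambda^2\le e^{1/\tau}$ by \eqref{eq:renyi}. If $\cR_n(\widetilde S,P_0)\ge\eta^2\theta^2e^{-1/\tau}/4$, there is nothing more to prove. Otherwise \eqref{eq:holder} gives $\bar\P(\mathcal D)\le1/2$, and \eqref{eq:bayes} gives a maximal risk of at least $c\theta^2$. Since $\theta=\frac45\Theta(n^{-2})$, the proof is complete. \qed

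\end{document}
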